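# On the singular values of the residual in the non-symmetric semidefinite Procrustes problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $X,B\in\mathbb R^{n,m}$, the non-symmetric positive semidefinite Procrustes (NSPSDP) problem asks for a matrix $A$ with $A+A^T\succeq0$ that makes $AX-B$ small. We ask how small each singular value of this residual can be. For all $X$, $B$ and $k$, we give an exact formula for the infimum of $\sigma_k(AX-B)$ as a one-parameter eigenvalue problem. The case $k=1$ solves the NSPSDP problem in the spectral norm: the optimal value is that of the worst single linear combination of the measurements, and solutions of any accuracy are given by one matrix square root. The singular values cannot be minimized together, even up to a constant factor, but their partial sums can: one matrix $A$ is optimal within a factor $15$ in every unitarily invariant norm. The Frobenius norm solution does not have this property. Its worst-case loss in the spectral norm is logarithmic in the dimension.

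## 1. Introduction

Let $X,B\in\mathbb R^{n,m}$ and let $\mathcal S\subseteq\mathbb R^{n,n}$ be a set of structured matrices. When no $A\in\mathcal S$ maps $X$ to $B$, a Procrustes problem looks for one whose residual $AX-B$ has the least norm. We take for $\mathcal S$ the cone of non-symmetric positive semidefinite (NSPSD) matrices,
$$\mathcal N=\{A\in\mathbb R^{n,n}: A+A^T\succeq 0\}.$$

**NSPSDP problem**: For a matrix norm $|||\cdot|||$, solve
$$\min_{A\in\mathcal N}\ |||AX-B|||. \tag{$\mathcal P$}$$

The problem comes from compliance estimation [13]. There the columns of $X$ and $B$ are measured loads and displacements, and the constraint expresses that the object is passive.

For the Frobenius norm, Baghel, Gillis and Sharma [3] adapted the approach of [7] to reduce $(\mathcal P)$ to a problem of order $\operatorname{rank}(X)$. They solve the reduced problem with a fast gradient method whose rate depends on the condition number of $X$. Gillis and Sicilia [8] corrected the post-processing step of [3] and showed that the infimum is always attained. For other norms, Procrustes problems are handled by conic programming [6] or by general iterative schemes. Wang, Li and Lim [17] give a sublinearly convergent scheme for the Schatten norms, and for the constraints they consider they do not expect closed forms outside the Frobenius norm. Whether a nearness problem has a common minimizer for all unitarily invariant norms is discussed in [17] and by Noferini and Poloni [14].

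One case of [3] needs no iteration: if $X$ has rank one, in particular for a single measurement, the optimal value is explicit [3, Theorem 4]. Every unit vector $v$ turns the data into a single measurement $(Xv,Bv)$, and so gives a lower bound on the residual. This suggests the following question. *How small can the singular values of $AX-B$ be, and do single measurements account for the answer?* The $k$-th singular value has a direct meaning here. It is the spectral norm of the misfit that remains after the best correction of $B$ by a matrix of rank less than $k$, for instance a few unknown systematic errors. For $k\ge2$, minimizing it is a nonconvex problem.

### 1.1. Contributions and outline of the paper

For $t>0$, let $\lambda_1(t)\ge\dots\ge\lambda_m(t)$ be the eigenvalues of the definite problem
$$-(X^TB+B^TX)\,v=\lambda\,\big(tX^TX+t^{-1}I\big)\,v ,$$
and for $1\le k\le\min(m,n)$ define
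$$\delta_k:=\max\Big\{\sigma_k\big(B(I-X^\dagger X)\big),\ \sup_{t>0}\lambda_k(t)\Big\}. \tag{1}$$

Section 2 collects the tools. The main one is a lemma on the inertia of quadratic matrix polynomials (Lemma 4). In Section 3, we prove that
$$\inf_{A\in\mathcal N}\sigma_k(AX-B)=\delta_k ,$$
with no assumption on the rank of $X$ (Theorem 1). In Section 4, we show that the spectral norm problem is decided by a single measurement, and we give explicit solutions (Theorem 2). The operation count of the resulting algorithm does not depend on the condition number of $X$. In Section 5, we prove that one matrix solves $(\mathcal P)$ within a factor $15$ in all unitarily invariant norms (Theorem 3). We also determine the order of the loss of the Frobenius norm solution in the spectral norm (Theorem 4). Section 6 treats complex data.

To our knowledge these four theorems are new. The closest earlier results concern triangular matrices, which appear here in the limit where the singular values of $X$ are infinitely far apart (see the proof of Theorem 4). They are Arveson's distance formula [2], the singular value bounds for matrix completions in [10], and the theorems of Kaftal, Larson and Weiss [11] and of Pisier [16] on triangular approximation in two norms at once. Theorem 1 is also in the spirit of the Adamyan–Arov–Krein theorem for Hankel operators [1]. All of these results concern linear structures, whereas $\{AX:A\in\mathcal N\}$ is a cone defined by a matrix inequality. A one-parameter formula of a similar kind, for the passivity radius, appears in [15].

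**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle Y,Z\rangle=\operatorname{trace}(Y^TZ)$. Singular values are in nonincreasing order and are padded with zeros. The notation $H\succeq0$ includes symmetry. For symmetric $H$, we denote by $\nu(H)$ the number of negative eigenvalues, by $H_+$ the positive part, and by $H|_{\mathcal L}$ the compression to a subspace $\mathcal L$ in an orthonormal basis.

Throughout, $X\neq0$ has rank $r$ and compact SVD $X=U_1\Sigma_1V_1^T$, and $U=[U_1\ U_2]$ and $V=[V_1\ V_2]$ are orthogonal. We set $B_1=BV_1$ and $B_2=BV_2$, so the first term in (1) is $\sigma_k(B_2)$. The set of residuals is
$$\mathcal R=\{AX-B: A\in\mathcal N\}.$$

## 2. Preliminary results

The first lemma describes the residuals. The matrix (2) is the completion used in [8].

**Lemma 1.** *The set $\mathcal R$ consists of the matrices $[\,Y-B_1\ \ -B_2\,]V^T$, where $Y\in\mathbb R^{n,r}$ satisfies $\Sigma_1U_1^TY+Y^TU_1\Sigma_1\succeq0$. For such a $Y$, this is the residual of*
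$$A(Y)=U\begin{bmatrix}U_1^TY\Sigma_1^{-1}&-(U_2^TY\Sigma_1^{-1})^T\\ U_2^TY\Sigma_1^{-1}&0\end{bmatrix}U^T\in\mathcal N. \tag{2}$$
*In particular, $\mathcal R$ is closed and convex, and the minimum in $(\mathcal P)$ is attained for every norm.*

*Proof.* If $A\in\mathcal N$, then $Y=AU_1\Sigma_1$ satisfies the inequality and $AXV=[Y\ \ 0]$. Conversely, $A(Y)U_1\Sigma_1=Y$. The only nonzero block of $U^T(A(Y)+A(Y)^T)U$ is $\Sigma_1^{-1}(\Sigma_1U_1^TY+Y^TU_1\Sigma_1)\Sigma_1^{-1}$. ∎

Since $\langle AX,T\rangle=\langle A,TX^T\rangle$, and $\mathcal N$ is the sum of the semidefinite cone and the skew-symmetric matrices, the dual cone of $\{AX:A\in\mathcal N\}$ is
$$\mathcal C=\{T\in\mathbb R^{n,m}: TX^T\succeq0\}.$$
Hence
$$-\langle B,T\rangle\le\langle\Delta,T\rangle\qquad\text{for all }\Delta\in\mathcal R,\ T\in\mathcal C. \tag{3}$$

**Lemma 2.** *Let $\mathcal K\subset\mathbb R^{n,m}$ be nonempty, compact and convex. If $-\langle B,T\rangle\le\max_{K\in\mathcal K}\langle K,T\rangle$ for all $T\in\mathcal C$, then $\mathcal K$ meets $\mathcal R$.*

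*Proof.* Otherwise there is a $T$ with $\max_{K\in\mathcal K}\langle K,T\rangle<\inf_{\Delta\in\mathcal R}\langle\Delta,T\rangle$. The infimum is finite only if $T\in\mathcal C$, and then it equals $-\langle B,T\rangle$. ∎

The next two lemmas concern a matrix polynomial
$$P(x)=x^2I+xG+D,\qquad G=G^T,\ D=D^T\in\mathbb R^{r,r}.$$
The existence of $F$ in the first one is a case of classical spectral factorization; see [9]. We give a direct proof because we need the formula.

**Lemma 3.** *Suppose that $P(x)\succ0$ for all $x\ge0$. Then*
$$C=\begin{bmatrix}0&I\\-D&G\end{bmatrix}$$
*has no eigenvalue in $(-\infty,0]$. Let $S=[S_{ij}]_{i,j=1}^2$ be its principal square root. Then $S_{11}$ and $S_{12}$ are invertible, and $F=S_{12}^{-1}S_{11}$ satisfies*
$$F^TF=D\qquad\text{and}\qquad G+F+F^T\succ0 .$$

*Proof.* The first claim follows from $\det(xI+C)=\det P(x)$. The first block row of $(xI+C)^{-1}$ is $P(x)^{-1}[\,xI+G\ \ -I\,]$, so that of $(xI+C)^{-1}C$ is $P(x)^{-1}[\,D\ \ xI\,]$. The standard formula $S=\frac2\pi\int_0^\infty(\omega^2I+C)^{-1}C\,d\omega$ therefore gives $S_{11}=KD$, with
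$$K=\frac2\pi\int_0^\infty P(\omega^2)^{-1}d\omega\succ0\qquad\text{and}\qquad S_{12}=\frac2\pi\int_0^\infty\omega^2P(\omega^2)^{-1}d\omega\succ0 .$$
As $D\succ0$, the first block column of $CS=SC$ yields
$$S_{21}=-S_{12}D,\qquad S_{22}=DK+GS_{12}=S_{11}^T+GS_{12}.$$
Substituting these in the first block row of $S^2=C$, we get
$$KDK=S_{12}^2,\qquad S_{11}S_{12}+S_{12}S_{11}^T+S_{12}GS_{12}=I .$$
The first identity gives $F^TF=DK(KDK)^{-1}KD=D$. The second gives $F+F^T+G=S_{12}^{-2}\succ0$. ∎

The negative eigenvectors of $P(x)$ move with $x$. The following lemma shows that one subspace nevertheless works for all $x$, with no loss of dimension.

**Lemma 4.** *If $\nu(P(x))\le\ell$ for all $x>0$, then there is a subspace $\mathcal L\subseteq\mathbb R^r$ of codimension at most $\ell$ such that $P(x)|_{\mathcal L}\succeq0$ for all $x\ge0$.*

*Proof.* The cases $\ell=0$ and $\ell\ge r$ are trivial. A compression of $P$ is a polynomial of the same form. By induction, it therefore suffices to find, for $1\le\ell<r$, a unit vector $b$ with
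$$\nu\big(P(x)|_{b^\perp}\big)\le\ell-1\qquad\text{for all }x>0. \tag{4}$$
We use several times that an upper bound on $\nu$ passes to limits.

*Step 1: reduction to simple roots.* Adding positive definite matrices to $G$ and $D$ preserves the hypothesis. The discriminant of $\det P$ is a nonzero polynomial in $(G,D)$, as diagonal examples show. Hence arbitrarily small such perturbations make the $2r$ roots of $\det P$ simple. A limit point of the vectors $b$ for the perturbed polynomials satisfies (4) for $P$. So we may assume that all roots are simple.

*Step 2: partial fractions.* For a root $z$, let $v_z$ span the null space of $P(z)$, with $v_z$ real if $z$ is real. Since $z$ is simple and $P(z)^T=P(z)$, we have $v_z^TP'(z)v_z\ne0$, and the residue of $P^{-1}$ at $z$ is $v_zv_z^T/(v_z^TP'(z)v_z)$. Scale $v_z$ so that $v_z^TP'(z)v_z$ equals $\pm1$ for real $z$, and equals $1$ for nonreal $z$.

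Call a real root an *entry* if the sign is $-1$ and an *exit* if it is $+1$. This is the sign of the derivative of the eigenvalue of $P(x)$ that vanishes at the root. Thus, as $x$ increases, $\nu(P(x))$ goes up by one at an entry and down by one at an exit. For real $b$ and $x$,
$$b^TP(x)^{-1}b=\sum_{\text{exits }\beta}\frac{(b^Tv_\beta)^2}{x-\beta}-\sum_{\text{entries }\alpha}\frac{(b^Tv_\alpha)^2}{x-\alpha}+\sum_{\operatorname{Im}z>0}2\operatorname{Re}\frac{(b^Tv_z)^2}{x-z}. \tag{5}$$

*Step 3: choice of $b$.* Let
$$\Omega=\{x>0:\ \det P(x)\neq0,\ \nu(P(x))=\ell\}.$$
If $\Omega$ is empty, any $b$ satisfies (4). Otherwise $\Omega$ is a finite union of bounded open intervals. We impose homogeneous real linear conditions on $b$ that make (5) nonpositive on $\Omega$.

* *Real roots to the left of $\Omega$.* Since $\nu(P(x))=0$ near $-\infty$, there are $\ell$ more entries than exits among them. Require $b^Tv_\beta=0$ for each exit. The terms of the entries are nonpositive on $\Omega$.
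* *Real roots to the right of $\Omega$.* There are $\ell$ more exits than entries among them. Require $b^Tv_\alpha=0$ for each entry. The terms of the exits are nonpositive on $\Omega$.
* *Real roots between two consecutive intervals of $\Omega$.* Across such a gap, $\nu(P(x))$ starts and ends at $\ell$ and never exceeds $\ell$. So there are equally many exits and entries, and the $i$-th exit $\beta$ precedes the $i$-th entry $\alpha$. Require $b^Tv_\beta=b^Tv_\alpha$ for each such pair. As $[\beta,\alpha]$ is disjoint from $\Omega$, the pair contributes
$$(b^Tv_\beta)^2\,\frac{\beta-\alpha}{(x-\beta)(x-\alpha)}\le0\qquad(x\in\Omega).$$
* *Nonreal roots.* For $\operatorname{Im}z>0$, require $\operatorname{Re}(b^Tv_z)=\operatorname{Im}(b^Tv_z)$. If $c$ is this common value, the term in (5) is $-4c^2\operatorname{Im}z/|x-z|^2\le0$.

Apart from the $2\ell$ surplus roots in the first two cases, we have used one condition for every two roots. There are thus $r-\ell<r$ conditions, and some unit vector $b$ satisfies them all.

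*Step 4: conclusion.* Each contribution above is either identically zero or strictly negative on $\Omega$. They are not all identically zero, because $x^2\,b^TP(x)^{-1}b\to1$ as $x\to\infty$. So for $x\in\Omega$, the vector $y=P(x)^{-1}b$ satisfies $y^TP(x)y<0$. It also satisfies $y^TP(x)w=0$ for all $w\in b^\perp$. Hence $\nu(P(x)|_{b^\perp})=\ell-1$ on $\Omega$. At every other $x>0$ that is not a root, we already have $\nu(P(x))\le\ell-1$. The roots follow by taking limits. ∎

## 3. NSPSDP problem: the singular values of the residual

For $\delta>0$, we attach to the data the matrices
$$G=\Sigma_1U_1^TB_1+B_1^TU_1\Sigma_1,\qquad R_\delta=\delta^2I-B_2B_2^T,\qquad D_\delta=\Sigma_1U_1^TR_\delta U_1\Sigma_1, \tag{6}$$
and the polynomial $P_\delta(x)=x^2I+xG+D_\delta$.

**Lemma 5.** *For $x>0$, the number of negative (respectively, zero) eigenvalues of $P_\delta(x)$ is the number of indices $j$ with $\lambda_j(\delta/x)>\delta$ (respectively, $\lambda_j(\delta/x)=\delta$).*

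*Proof.* Put $t=\delta/x$. The two numbers of indices are the numbers of negative and zero eigenvalues of
$$V^T\big(X^TB+B^TX+\delta(tX^TX+t^{-1}I)\big)V=\begin{bmatrix}G+\frac{\delta^2}{x}\Sigma_1^2+xI&\Sigma_1U_1^TB_2\\ B_2^TU_1\Sigma_1&xI\end{bmatrix}.$$
The Schur complement of the block $xI$ is $P_\delta(x)/x$. ∎

We can now state the main result.

**Theorem 1.** *Let $X,B\in\mathbb R^{n,m}$ and $1\le k\le\min(m,n)$, and let $\delta_k$ be defined by (1). Then*
$$\inf_{A\in\mathcal N}\sigma_k(AX-B)=\delta_k .$$

*Proof.* *Lower bound.* Let $A\in\mathcal N$, $\Delta=AX-B$ and $\sigma=\sigma_k(\Delta)$. Since $\Delta V_2=-B_2$, we have $\sigma\ge\sigma_k(B_2)$. There is a subspace of codimension $k-1$ on which $\|\Delta v\|\le\sigma\|v\|$. For $v$ in this subspace, $(Xv)^TA(Xv)\ge0$ gives
$$-2(Xv)^TBv\le2(Xv)^T\Delta v\le2\sigma\|Xv\|\,\|v\|\le\sigma\,v^T(tX^TX+t^{-1}I)v .$$
By the Courant–Fischer theorem, $\lambda_k(t)\le\sigma$ for all $t>0$.

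*Upper bound.* Let $\delta>\delta_k$, and write $R_{ij}=U_i^TR_\delta U_j$. Excluding finitely many values of $\delta$, we may assume that $R_{11}$ is invertible. We construct $\Delta\in\mathcal R$ with $\sigma_k(\Delta)\le\delta$.

Choose $\delta'\in(\delta_k,\delta)$. By Lemma 5, $\nu(P_{\delta'}(x))\le k-1$ for all $x>0$. Lemma 4 gives a subspace $\mathcal L$ of codimension at most $k-1$ with $P_{\delta'}(x)|_{\mathcal L}\succeq0$ for all $x\ge0$. Since $P_\delta=P_{\delta'}+(\delta^2-\delta'^2)\Sigma_1^2$, we have $P_\delta(x)|_{\mathcal L}\succ0$ for all $x\ge0$. Lemma 3 then provides an operator $F_0$ on $\mathcal L$ with
$$F_0^TF_0=D_\delta|_{\mathcal L},\qquad G|_{\mathcal L}+F_0+F_0^T\succ0 .$$
Let $F=F_0\oplus cI$ on $\mathcal L\oplus\mathcal L^\perp$, with $c$ so large that $G+F+F^T\succ0$. The quadratic form of $D_\delta-F^TF$ vanishes on $\mathcal L$. With $E_1=\Sigma_1^{-1}F^T$, we therefore have
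$$\nu(R_{11}-E_1E_1^T)=\nu(D_\delta-F^TF)\le k-1. \tag{7}$$

For any $E_2\in\mathbb R^{n-r,r}$, the matrix $Y=B_1+U_1E_1+U_2E_2$ satisfies $\Sigma_1U_1^TY+Y^TU_1\Sigma_1=G+F+F^T\succ0$. By Lemma 1,
$$\Delta=[\,U_1E_1+U_2E_2\ \ -B_2\,]V^T\in\mathcal R .$$
It remains to choose $E_2$ so that $\nu(\delta^2I-\Delta\Delta^T)\le k-1$. If $r=n$, this is (7). In general we use a standard completion argument. Write $E_2=R_{21}R_{11}^{-1}E_1+\Theta$. Taking the Schur complements of $I$ and of $R_{11}$ in the middle matrix below gives
$$\nu(\delta^2I-\Delta\Delta^T)=\nu\begin{bmatrix}R_{11}&R_{12}&E_1\\R_{21}&R_{22}&E_2\\E_1^T&E_2^T&I\end{bmatrix}=\nu(R_{11})+\nu\begin{bmatrix}H_1&\Theta\\ \Theta^T&H_2\end{bmatrix}, \tag{8}$$
where $H_1=R_{22}-R_{21}R_{11}^{-1}R_{12}$ and $H_2=I-E_1^TR_{11}^{-1}E_1$. In the same way,
$$\nu(R_{11})+\nu(H_1)=\nu(R_\delta)\le k-1,\qquad \nu(R_{11})+\nu(H_2)=\nu(R_{11}-E_1E_1^T)\le k-1 .$$
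The first inequality holds because $\delta>\sigma_k(B_2)$, and the second is (7).

Let $y_i$ and $z_i$ be orthonormal eigenvectors for the negative eigenvalues of $H_1$ and $H_2$, respectively. Put $\Theta=\theta\sum_iy_iz_i^T$, where $i$ runs up to $\min\{\nu(H_1),\nu(H_2)\}$. In the eigenbases, the last matrix in (8) splits into $1\times1$ and $2\times2$ blocks. For large $\theta$, each $2\times2$ block has exactly one negative eigenvalue. That matrix then has $\max\{\nu(H_1),\nu(H_2)\}$ negative eigenvalues, so (8) is at most $k-1$. ∎

**Example 1.** Let $X=\operatorname{diag}(1,\kappa)$ with $\kappa\ge1$, and $B=-I_2$. The two eigenvalues are $2/(t+t^{-1})$ and $2/(\kappa t+(\kappa t)^{-1})$, so
$$\delta_1=1,\qquad\delta_2=\frac{2\sqrt\kappa}{1+\kappa}.$$
The value $\delta_1$ is attained by $A=0$. For $\kappa=4$, the value $\delta_2=4/5$ is attained by $A=\frac3{10}\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, whose residual has singular values $17/10$ and $4/5$.

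For every $A\in\mathcal N$, the matrix $AX$ is similar to $X^{1/2}AX^{1/2}\in\mathcal N$, so its eigenvalues have nonnegative real parts. Every residual therefore satisfies $\sigma_1\sigma_2=|\det(AX+I)|\ge1$, while $\delta_1\delta_2\to0$ as $\kappa\to\infty$. Thus the values $\delta_k$ cannot be reached together within any constant factor.

**Remark 1.** For $k\ge2$ the infimum need not be attained. If $X=\operatorname{diag}(1,0)$ and $B=-I_2$, then $\delta_2=0$, but every residual is triangular with diagonal entries at least $1$.

## 4. NSPSDP problem in the spectral norm: an analytical solution

For $k=1$, Lemma 4 is not needed and the construction becomes explicit. With the matrices (6), let
$$C_\delta=\begin{bmatrix}0&I\\-D_\delta&G\end{bmatrix}\in\mathbb R^{2r,2r}.$$

**Theorem 2.** *Let $X,B\in\mathbb R^{n,m}$.*

*(i) The optimal value in the spectral norm is*
$$\min_{A\in\mathcal N}\|AX-B\|=\max_{\|v\|=1}\ \min_{A\in\mathcal N}\|AXv-Bv\|=\max\Big\{\|B_2\|,\ \sup_{Xv\ne0}\frac{-(Xv)^TBv}{\|Xv\|\,\|v\|}\Big\}=\delta_1 .$$

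*(ii) A number $\delta>\|B_2\|$ satisfies $\delta>\delta_1$ if and only if $C_\delta$ has no eigenvalue in $(-\infty,0]$.*

*(iii) For $\delta>\delta_1$, let $[S_{11}\ S_{12}]$ be the first block row of $C_\delta^{1/2}$, and use (2) to define*
$$A_\delta=A\big(B_1+R_\delta U_1\Sigma_1S_{11}^{-1}S_{12}\big).$$
*Then $A_\delta\in\mathcal N$ and $\|A_\delta X-B\|\le\delta$. As $\delta\downarrow\delta_1$, the matrices $A_\delta$ stay bounded, and each of their limit points is a minimizer.*

*Proof.* (i) The first quantity is $\delta_1$ by Theorem 1 and Lemma 1. The third is $\delta_1$ because $\min_{t>0}(t\|Xv\|^2+t^{-1}\|v\|^2)=2\|Xv\|\,\|v\|$ when $Xv\neq0$.

For the second, Lemma 1 with one column shows that $\{Ax:A\in\mathcal N\}$ is the half-space $\{y:x^Ty\ge0\}$ when $x\neq0$. So the inner minimum is $\max\{0,-(Xv)^TBv\}/\|Xv\|$ if $Xv\ne0$, and $\|Bv\|$ otherwise. Its supremum over unit vectors is the third quantity. The supremum is attained, since an infimum of continuous functions is upper semicontinuous.

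(ii) We have $D_\delta\succ0$ and $\det(xI+C_\delta)=\det P_\delta(x)$. So the eigenvalue condition is equivalent to $P_\delta(x)\succ0$ for all $x\ge0$. By Lemma 5, this holds if $\delta>\delta_1$. Conversely, if it holds, the smallest eigenvalue of $P_\delta(x)$ is bounded away from zero on $[0,\infty)$. It then also holds for some $\delta'\in(\|B_2\|,\delta)$, and Lemma 5 gives $\delta_1\le\delta'<\delta$.

(iii) Apply Lemma 3 to $P_\delta$, and put $E=R_\delta U_1\Sigma_1F^{-1}$, so that $A_\delta=A(B_1+E)$. We have $\Sigma_1U_1^TE=D_\delta F^{-1}=F^T$ and $G+F+F^T\succ0$. Hence $A_\delta\in\mathcal N$ by Lemma 1.

The matrix $Z=R_\delta^{1/2}U_1\Sigma_1F^{-1}$ satisfies $Z^TZ=I$. Therefore $EE^T=R_\delta^{1/2}ZZ^TR_\delta^{1/2}\preceq R_\delta$, and
$$(A_\delta X-B)(A_\delta X-B)^T=EE^T+B_2B_2^T\preceq\delta^2I .$$
The last claim follows from $\|E\|\le\delta$ and the linearity of (2). ∎

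**Algorithm and computational cost.** Let $B\neq0$ and $0<\epsilon<1$. Theorem 2 gives the following method, whose second step is a bisection of the type introduced by Byers [5].

1. Compute the compact SVD of $X$, the matrix $G$, and $B_2B_2^T=BB^T-B_1B_1^T$.
2. Bisect the interval $[\,\|B_2\|,\,2\|B\|\,]$ for $\lceil\log_2(2/\epsilon)\rceil$ steps, using the test (ii).
3. Return $A_\delta$, where $\delta$ is the upper end of the last interval.

The output is NSPSD and satisfies $\|A_\delta X-B\|\le\delta_1+\epsilon\|B\|$. We count, as usual, $\mathcal O(r^3)$ operations for a Schur decomposition of order $2r$. The total cost in exact arithmetic is then $\mathcal O(mn^2+r^3\log(2/\epsilon))$, whatever the condition number of $X$.

## 5. One solution for all unitarily invariant norms

Example 1 shows that the singular values of the residual compete with each other. In this section we show that their partial sums do not, up to an absolute constant.

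The plan follows Pisier's treatment of triangular matrices [16]: split each dual element into a part that is small in the nuclear norm and a part that is small in the spectral norm. The new difficulty is that both parts must stay in the cone $\mathcal C$. We use a matrix version of the analytic cut-off functions from the theory of Hardy spaces; see [12]. In the next lemma, $N-W$ plays the role of the Hilbert transform of $W$.

For $0\ne T\in\mathcal C$ with compact SVD $T=U_T\Lambda V_T^T$ and rank $p$, write
$$T[M]=U_T\Lambda^{1/2}M\Lambda^{1/2}V_T^T\qquad(M\in\mathbb R^{p,p}).$$
In particular, $T[I]=T$.

**Lemma 6.** *Let $0\neq T\in\mathcal C$, and let $W\succeq0$ be of order $p$. There is a matrix $N$ with $N+N^T=2W$ and all eigenvalues in $[0,\operatorname{trace}W]$, such that $T[f(N)]\in\mathcal C$ for every real rational function $f$ that is finite and nonnegative on this interval.*

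*Proof.* The matrix $TX^T\succeq0$ has its range in that of $U_T$. Hence $TX^T=U_T\Lambda^{1/2}J\Lambda^{1/2}U_T^T$ for some $J\succeq0$. It follows that $\Lambda^{1/2}V_T^TX^T=J\Lambda^{1/2}U_T^T$, and
$$T[M]X^T=U_T\Lambda^{1/2}(MJ)\Lambda^{1/2}U_T^T .$$
So it suffices to arrange that $f(N)J\succeq0$.

Suppose first that $J\succ0$. The matrix $Z=2\int_0^\infty e^{-sJ}We^{-sJ}ds\succeq0$ solves $JZ+ZJ=2W$. Take $N=JZ$. It is similar to $J^{1/2}ZJ^{1/2}\succeq0$, and its trace is $\operatorname{trace}W$, which locates its eigenvalues. Moreover,
$$f(N)J=J^{1/2}f\big(J^{1/2}ZJ^{1/2}\big)J^{1/2}\succeq0 .$$
In an orthonormal eigenbasis of $J$ with eigenvalues $\tau_i$, we have $N_{ij}=2\tau_iW_{ij}/(\tau_i+\tau_j)$. Thus $\|N\|_F\le2\|W\|_F$ for every $J\succ0$. For singular $J$, apply the construction to $J+\epsilon I$ and take a limit point as $\epsilon\downarrow0$. ∎

For a matrix $T$ and $\mu\ge0$, let
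$$e(T,\mu)=\sum_i\max\{\sigma_i(T)-\mu,\,0\}.$$

**Lemma 7.** *For every $T\in\mathcal C$ and $\mu>0$, there are $T',T''\in\mathcal C$ with*
$$T=T'+T'',\qquad\|T'\|_*\le\tfrac52\,e(T,\mu),\qquad\|T''\|\le\tfrac43\,\mu .$$

*Proof.* Assume $T\neq0$ and write $e=e(T,\mu)$. Apply Lemma 6 with $W=\frac3{2\mu}(\Lambda-\mu I)_+$, and set
$$\Psi=N(I+N)^{-1},\qquad T'=T[\Psi^2],\qquad T''=T[I-\Psi^2].$$
Both matrices lie in $\mathcal C$, because $0\le z^2/(1+z)^2\le1$ for $z\ge0$.

To bound $T''$, we use the identity
$$(I-\Psi^2)^{-1}=(I+N)^2(I+2N)^{-1}=\tfrac12N+\tfrac34I+\tfrac14(I+2N)^{-1}.$$
The last term has a positive definite symmetric part. So the symmetric part of $(I-\Psi^2)^{-1}$ is at least $\frac12W+\frac34I\succeq\frac3{4\mu}\Lambda$. The symmetric part of $\Lambda^{-1/2}(I-\Psi^2)^{-1}\Lambda^{-1/2}$ is then at least $\frac3{4\mu}I$, and the inverse of this matrix has norm at most $\frac43\mu$. That norm is $\|T''\|$.

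To bound $T'$, note that
$$\Psi+\Psi^T-2\Psi^T\Psi=2(I+N)^{-T}W(I+N)^{-1}\succeq0 .$$
Hence $\|\Psi\|\le1$. Since the eigenvalues of $N$ are nonnegative, we also get
$$\|\Psi\|_F^2\le\operatorname{trace}\Psi\le\operatorname{trace}N=\operatorname{trace}W=\frac{3e}{2\mu}.$$
As $\Lambda\preceq\mu I+(\Lambda-\mu I)_+$, both $\|\Lambda^{1/2}\Psi\|_F^2$ and $\|\Psi\Lambda^{1/2}\|_F^2$ are at most $\mu\|\Psi\|_F^2+e\le\frac52e$. Therefore
$$\|T'\|_*\le\|\Lambda^{1/2}\Psi\|_F\,\|\Psi\Lambda^{1/2}\|_F\le\tfrac52e .\qquad∎$$

**Lemma 8.** *Let $\Delta_1,\Delta_2\in\mathcal R$ with $\|\Delta_1\|_*\le a$ and $\|\Delta_2\|\le b$. Then there is a $\Delta\in\mathcal R$ with $\|\Delta\|_*\le\frac43a$ and $\|\Delta\|\le\frac52b$.*

*Proof.* Let $T\in\mathcal C$ and $\mu>0$. By Lemma 7 and (3),
$$-\langle B,T\rangle\le\langle\Delta_2,T'\rangle+\langle\Delta_1,T''\rangle\le\tfrac52b\,e(T,\mu)+\tfrac43a\mu .$$
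By linear programming duality, the infimum of the right-hand side over $\mu>0$ is
$$\max\Big\{\sum_is_i\sigma_i(T):\ 0\le s_i\le\tfrac52b,\ \sum_is_i\le\tfrac43a\Big\}.$$
This equals $\langle K,T\rangle$ for some $K$ in the set $\mathcal K=\{K:\|K\|_*\le\frac43a,\ \|K\|\le\frac52b\}$. Lemma 2 completes the proof. ∎

We pass from two norms to all of them by applying Lemma 8 along a lacunary sequence of scales. The choice of scales is borrowed from the $K$-divisibility theorem of Brudnyi and Krugljak [4].

**Theorem 3.** *For all $X,B\in\mathbb R^{n,m}$, there is a matrix $A_\star\in\mathcal N$ such that*
$$|||A_\star X-B|||\le15\,\min_{A\in\mathcal N}|||AX-B|||$$
*for every unitarily invariant norm $|||\cdot|||$.*

*Proof.* We may assume that $\delta_1>0$, since otherwise $0\in\mathcal R$. For $b\ge0$, let $\phi(b)=\min_{\Delta\in\mathcal R}e(\Delta,b)$. The minimum exists because $\mathcal R$ is closed and $e(\cdot,b)$ is coercive. The function $\phi$ is nonincreasing and Lipschitz continuous, and it vanishes exactly on $[\delta_1,\infty)$.

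*The scales.* Set $a_0=0$ and $b_0=\delta_1$. As long as $b_j>0$, define
$$a_{j+1}=5\,\phi(b_j/2),\qquad b_{j+1}=\min\{b\ge0:\phi(b)\le a_{j+1}\}.$$
Then $b_{j+1}\le b_j/2$. If $b_j>0$, continuity gives $\phi(b_j)=a_j$, so $a_{j+1}\ge5a_j$. Since $a_1>0$, the numbers $a_j$ cannot stay below $\phi(0)$, and the sequence ends at an index $s$ with $b_s=0$.

For each $j$ we have $\phi(b_j)\le a_j$. Truncating the singular values of a minimizer at $b_j$ gives
$$K_j+L_j\in\mathcal R,\qquad\|K_j\|_*\le a_j,\qquad\|L_j\|\le b_j .$$
In particular, $K_0=0$ and $L_s=0$.

*Joining the scales.* We construct $H_0=0,H_1,\dots,H_s$ such that
$$H_j+L_j\in\mathcal R,\qquad\|H_j\|_*\le\tfrac52a_j,\qquad\|H_{j+1}-H_j\|\le\tfrac52(b_j+b_{j+1}). \tag{9}$$
Suppose that $H_j$ is given. The set $\mathcal R-(H_j+L_{j+1})$ is the set of residuals for the data $(X,\,B+H_j+L_{j+1})$. It contains both $K_{j+1}-H_j$ and $L_j-L_{j+1}$. By Lemma 8, it contains a matrix $Z$ with
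$$\|Z\|_*\le\tfrac43\big(a_{j+1}+\|H_j\|_*\big),\qquad\|Z\|\le\tfrac52(b_j+b_{j+1}).$$
Put $H_{j+1}=H_j+Z$. Then $H_{j+1}+L_{j+1}\in\mathcal R$. Using $a_j\le a_{j+1}/5$, we get
$$\|H_{j+1}\|_*\le\tfrac73\cdot\tfrac52a_j+\tfrac43a_{j+1}\le\tfrac52a_{j+1}.$$
This proves (9).

Since $L_s=0$, we have $H_s=A_\star X-B$ for some $A_\star\in\mathcal N$. Summing the last bound in (9) and using $b_{i+1}\le b_i/2$ gives $\|H_s-H_j\|\le\frac{15}2b_j$ for all $j$.

*Comparison.* Let $\Delta\in\mathcal R$ and $1\le k\le\min(m,n)$, and put $b=\sigma_k(\Delta)$. Let $j$ be the smallest index with $b_j\le2b$. If $j\ge1$, then $b<b_{j-1}/2$, so $a_j\le5\phi(b)\le5e(\Delta,b)$. The same bound is trivial if $j=0$. Hence
$$\sum_{i\le k}\sigma_i(H_s)\le\|H_j\|_*+k\|H_s-H_j\|\le\tfrac{25}2\,e(\Delta,b)+15\,kb\le15\sum_{i\le k}\sigma_i(\Delta),$$
where we used $e(\Delta,b)+kb=\sum_{i\le k}\sigma_i(\Delta)$. By Ky Fan's dominance theorem, these inequalities for all $k$ imply $|||H_s|||\le15\,|||\Delta|||$ in every unitarily invariant norm. ∎

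**Remark 2.** A matrix $A_\star$ can be found by semidefinite programming. First compute the optimal value of $(\mathcal P)$ in each Ky Fan norm $\sigma_1+\dots+\sigma_k$. Then minimize over $\mathcal N$ the largest ratio of a Ky Fan norm of the residual to its optimal value.

The next result shows that the solution computed in [3, 8] cannot serve as $A_\star$, and measures by how much it fails in the spectral norm.

**Theorem 4.** *Let $A_F$ solve $(\mathcal P)$ in the Frobenius norm, and let $d=\min(m,n)$. Then*
$$\|A_FX-B\|\le\big(1+\lceil\log_2d\rceil\big)\,\delta_1 .$$
*For every $n\ge2$, there are $X,B\in\mathbb R^{n,n}$ with $\delta_1\le\pi$ and $\|A_FX-B\|>\ln n-1$.*

*Proof.* *Upper bound.* Let $T=A_FX-B$, and assume $T\neq0$. Since $A_FX$ is the orthogonal projection of $B$ onto a closed convex cone with dual cone $\mathcal C$, we have $T\in\mathcal C$ and $\langle A_FX,T\rangle=0$.

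Apply Lemma 6 with $W=\operatorname{diag}(1,0,\dots,0)$. The matrices $T[N]$ and $T[I-N]$ lie in $\mathcal C$ and add up to $T$, so $\langle A_FX,T[N]\rangle=0$. Using (3) with a residual of norm $\delta_1$, we obtain
$$\|T\|^2=\operatorname{trace}(\Lambda^2N)=\langle T,T[N]\rangle=-\langle B,T[N]\rangle\le\delta_1\|T[N]\|_*\le\delta_1\|T\|\,\|N\|_* .$$

It remains to bound $\|N\|_*$. The eigenvalues of $N$ are real, so $N$ is orthogonally similar to an upper triangular matrix $\tilde N$. We have $\tilde N+\tilde N^T=2ww^T$ for a unit vector $w$. Thus $\tilde N_{ii}=w_i^2$, and $\tilde N_{ij}=2w_iw_j$ for $i<j$. The diagonal has nuclear norm $1$. Repeated halving of the index set divides the strictly upper triangle into at most $\lceil\log_2d\rceil$ levels. Each level consists of blocks $2w_{\mathcal I}w_{\mathcal J}^T$ with pairwise disjoint index sets, so its nuclear norm is $\sum2\|w_{\mathcal I}\|\,\|w_{\mathcal J}\|\le1$. Hence $\|N\|_*\le1+\lceil\log_2d\rceil$.

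*Lower bound.* Let $X=\operatorname{diag}(\eta,\eta^2,\dots,\eta^n)$ with $\eta>0$, so that $\{AX:A\in\mathcal N\}=\{Y:XY+Y^TX\succeq0\}$. A matrix $Y$ in this cone has a nonnegative diagonal and satisfies
$$|Y_{ij}+\eta^{j-i}Y_{ji}|\le2\eta^{(j-i)/2}\sqrt{Y_{ii}Y_{jj}}\qquad(i<j).$$
As $\eta\downarrow0$, every limit point of such matrices lies in the cone $\mathcal T$ of lower triangular matrices with nonnegative diagonal. Conversely, every $L\in\mathcal T$ is such a limit: complete it by $Y_{ij}=-\eta^{j-i}L_{ji}$ for $i<j$. Since $\|A_FX\|_F\le\|B\|_F$, it follows that for fixed $B$ the projection $A_FX$ converges to the projection of $B$ onto $\mathcal T$.

Now take the classical example for triangular truncation: $B_{ij}=1/(j-i)$ for $i\ne j$, and $B_{ii}=0$. Hilbert's inequality gives $\delta_1\le\|B\|\le\pi$. The matrix $B-A_FX$ converges to the strictly upper triangular part of $B$. Testing with the all-ones vector shows that this part has norm at least
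$$\frac1n\sum_{i=1}^{n-1}\frac{n-i}{i}=\sum_{i=1}^n\frac1i-1>\ln n-1 .$$
So the claim holds for small $\eta$. ∎

The Frobenius norm residual is unique. Theorem 4 therefore also shows that the constant in Theorem 3 cannot be replaced by $1$.

## 6. On the complex problem

Theorems 1–4 hold with the same constants for $X,B\in\mathbb C^{n,m}$ and the cone $\{A:A+A^*\succeq0\}$. Transposes become conjugate transposes, and inner products such as $\langle Y,Z\rangle$ and $(Xv)^*Bv$ are replaced by their real parts.

Only the treatment of the nonreal roots in Lemma 4 needs a change. For Hermitian $G$ and $D$, the residues of $P^{-1}$ at $z$ and $\bar z$ have the form $v_zw_z^*$ and $w_zv_z^*$. The single condition $v_z^*b=0$ removes both terms from $b^*P(x)^{-1}b$. At the real roots, the numerators in (5) become $|v_\alpha^*b|^2$ and $|v_\beta^*b|^2$, and we impose the same conditions as before. This gives $r-\ell$ complex linear conditions on $b\in\mathbb C^r$, and the rest of the proof is unchanged.

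## 7. Conclusion

We have determined the infimum of every singular value of the residual in the NSPSDP problem. In the spectral norm, the rank-one formula of [3] decides the whole problem, and solutions are explicit. In addition, one NSPSD matrix is optimal within a factor $15$ in all unitarily invariant norms, while the Frobenius norm solution can lose a logarithmic factor.

We do not know the best constant in Theorem 3, and we have not analysed the algorithm of Section 4 in floating-point arithmetic. Our proofs rely on the freedom of the skew-symmetric part of $A$, so they do not cover the symmetric problem of [7].
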